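# One Inequality for Both Views: A Short Proof of the Bi-SEP Guarantee for Sparse CCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilateral Spectral Energy Pursuit (Bi-SEP) is a stagewise algorithm for sparse canonical correlation analysis. Xu, Wang, and Eldar proved that it recovers both canonical directions from a number of samples determined by their joint energy profile. We give a shorter, elementary proof of this theorem. The proof follows one scalar $q_t$, the normalized product of the two overlaps with the true directions. The maximizing properties that define the algorithm give $q_{t-1}(1-q_t)\le 6\delta$, where $\delta$ bounds the noise-to-signal ratio, and the theorem follows by induction. No perturbation theorem, spectral gap condition, or separate analysis of the first round is needed. The result is also stronger: either of the two terms in the original error bound suffices alone. In particular, Bi-SEP attains the statistical rate without post-refinement.

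## I. Introduction

Canonical correlation analysis (CCA) goes back to Hotelling [1] and looks for the most correlated linear combinations of two random vectors. When the dimension $n$ exceeds the sample size $m$, one commonly assumes that the canonical vectors $\mathbf u,\mathbf v$ have at most $k_{\mathbf u},k_{\mathbf v}$ nonzero entries. Gao, Ma, and Zhou [2] showed that, under a planted clique hypothesis, efficient algorithms for this problem need more samples in the worst case than inefficient ones.

Xu, Wang, and Eldar [3] showed that signals with concentrated energy escape this worst case. Their algorithm, Bi-SEP, extends their Spectral Energy Pursuit (SEP) for sparse principal component analysis [4]. It grows two supports by alternating a restricted singular value decomposition (SVD) with a reselection of coordinates. Their main theorem [3, Theorem 1] bounds its sample complexity for arbitrary energy profiles and unequal sparsities.

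The difficulty is that progress in each view depends on the estimate in the other. The proof in [3], which is the only one we know, maintains an energy bound for each view and converts energy into alignment through Wedin's theorem [5]. We instead follow the product of the two alignments, which is the quantity that both the initialization and the SVD approximately maximize. This leads to two contributions.

1. **A Short Proof of the Recovery Guarantee:** We prove [3, Theorem 1] in full generality, with a weaker sample-size condition and a smaller error bound (Theorem 1). The proof uses a one-line comparison lemma and a three-term identity.

2. **The Statistical Rate Without Post-Refinement:** The bound in [3] contains a nonvanishing term, which is removed there by an extra thresholded power step. We show that the unmodified output already attains the resulting rate (Corollary 1).

We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. Subvectors and submatrices are written $\mathbf x_I$ and $\mathbf W_{I,J}$. For unit vectors, $\sin^2\angle(\hat{\mathbf x},\mathbf x)=1-\langle\hat{\mathbf x},\mathbf x\rangle^2$.

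Section II recalls the model, earlier analyses, and the algorithm. Section III states the results, and Section IV proves them. Section V compares the argument with the original one, and Section VI concludes.

## II. Algorithm

### A. Problem Setup

We use the model of [3]. The observations $(\mathbf x_i,\mathbf y_i)\in\mathbb R^n\times\mathbb R^n$, $i\in[m]$, are independent, centered, and jointly Gaussian. Both marginal covariances equal the identity, and
$$
\mathbb E[\mathbf x_i\mathbf y_i^\top]=\rho\,\mathbf u\mathbf v^\top,\qquad 0<\rho<1 .
$$
Here $\mathbf u,\mathbf v$ are unit vectors with at most $k_{\mathbf u},k_{\mathbf v}\in[n]$ nonzero entries, respectively. Define the noise matrix $\mathbf W$ by
$$
\widehat{\boldsymbol\Sigma}:=\frac1m\sum_{i=1}^m\mathbf x_i\mathbf y_i^\top=\rho\,\mathbf u\mathbf v^\top+\mathbf W .
$$

### B. Prior Art

Two lines of analysis are relevant here.

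The first rests on subspace perturbation. The analyses of SEP [4] and Bi-SEP [3] show by induction that each support captures a fixed fraction of the largest energy available at its size. The Davis–Kahan or Wedin theorem turns this energy into alignment, and a reselection inequality turns alignment back into energy. A spectral gap must be verified at every stage. We keep the stagewise induction and the reselection inequality from these papers, and we rederive the latter.

The second compares objective values: a maximizer of a noisy objective nearly maximizes the noiseless one. This is the standard basic inequality of M-estimation, used for sparse PCA by Vu and Lei [6]. For a perturbed rank-one matrix it bounds the product of the left and right overlaps, a known fact that appears, for example, in [7]. Products of captured norms also occur in the one-step initialization of sparse power factorization [8], [9, Lemma 5.7]. Our contribution is to show that, for Bi-SEP, such comparisons combine into a closed recursion for a single product.

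### C. Bilateral Spectral Energy Pursuit (Bi-SEP)

Put $K=\max(k_{\mathbf u},k_{\mathbf v})$, $t_{\mathbf u}=\min(t,k_{\mathbf u})$, and $t_{\mathbf v}=\min(t,k_{\mathbf v})$. Given supports $S_t,T_t$, let $(\hat{\mathbf u}_t,\hat{\mathbf v}_t)$ denote a leading pair of unit singular vectors of $\widehat{\boldsymbol\Sigma}_{S_t,T_t}$, extended by zeros to $\mathbb R^n$.

> **Algorithm 1** (Bi-SEP [3]).
>
> 1. Choose $(i_0,j_0)$ maximizing $|\widehat\Sigma_{ij}|$. Set $S_0=\{i_0\}$ and $T_0=\{j_0\}$.
> 2. For $t=1,\dots,K$:
>    - let $S_t$ index the $t_{\mathbf u}$ largest entries of $|\widehat{\boldsymbol\Sigma}\hat{\mathbf v}_{t-1}|$;
>    - let $T_t$ index the $t_{\mathbf v}$ largest entries of $|\widehat{\boldsymbol\Sigma}^\top\hat{\mathbf u}_{t-1}|$.
> 3. Return $(\hat{\mathbf u},\hat{\mathbf v})=(\hat{\mathbf u}_K,\hat{\mathbf v}_K)$.

Ties may be broken arbitrarily. From one stage to the next, each support size does not decrease and at most doubles.

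## III. Results

### A. Signal Energy Parameterization

**Definition 1** (Structure functions [3], [4]). For $p\in[n]$, let
$$
s_{\mathbf u}(p)=\Big(\max_{|I|=p}\|\mathbf u_I\|^2\Big)^{-1},\qquad
s_{\mathbf v}(p)=\Big(\max_{|J|=p}\|\mathbf v_J\|^2\Big)^{-1}.
$$

The sample complexity depends on the signals through
$$
M:=\max_{1\le t\le K}\,(t_{\mathbf u}+t_{\mathbf v})\,s_{\mathbf u}(t_{\mathbf u})\,s_{\mathbf v}(t_{\mathbf v}). \tag{1}
$$

### B. Main Recovery Guarantees

As in [3], the guarantee is deterministic on the event $\mathcal E$ that
$$
\|\mathbf W_{I,J}\|\le C_0\sqrt{\frac{(|I|+|J|+1)\log n}{m}}
\qquad\text{for all } |I|\le k_{\mathbf u},\ |J|\le k_{\mathbf v}. \tag{2}
$$
The results of this section hold for any fixed $C_0>0$. Proposition 1 below shows that $\mathcal E$ has high probability when $C_0\ge24$.

**Theorem 1** (Profile-adaptive recovery). *Let $\gamma\in[0,1)$. If $\mathcal E$ holds and*
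$$
m\ge\frac{(48C_0)^2}{\rho^2(1-\gamma)^2}\,M\log n, \tag{3}
$$
*then the output of Algorithm 1 satisfies*
$$
\sin^2\angle(\hat{\mathbf u},\mathbf u)+\sin^2\angle(\hat{\mathbf v},\mathbf v)\le1-\gamma. \tag{4}
$$

This contains [3, Theorem 1]. That theorem asserts that, for a sufficiently large numerical constant $C$ and every $\gamma\in(0,1)$, the event $\mathcal E$ and the condition
$$
m\ge\frac{C(1+\rho)^2}{\rho^2\gamma^2(1-\sqrt\gamma)^2}\,M\log n \tag{5}
$$
imply
$$
\max\{\sin\angle(\hat{\mathbf u},\mathbf u),\sin\angle(\hat{\mathbf v},\mathbf v)\}
\le\sqrt{1-\gamma}+\frac{C(1+\rho)}{\rho\gamma}\sqrt{\frac{(k_{\mathbf u}+k_{\mathbf v})\log n}{m}}. \tag{6}
$$
Since $\gamma(1-\sqrt\gamma)\le1-\gamma$, condition (5) with $C\ge(48C_0)^2$ implies (3). Then (4) gives (6), even without its second term.

### C. The Statistical Rate Without Post-Refinement

One may instead drop the first term of (6).

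**Corollary 1** (Error of the direct output). *If $\mathcal E$ holds and $m\ge(48C_0/\rho)^2M\log n$, then*
$$
\max\{\sin\angle(\hat{\mathbf u},\mathbf u),\sin\angle(\hat{\mathbf v},\mathbf v)\}
\le\frac{13C_0}{\rho}\sqrt{\frac{(k_{\mathbf u}+k_{\mathbf v})\log n}{m}} .
$$

In [3, Corollary 2], this rate is obtained after an additional thresholded power step. Corollary 1 is not needed for the proof of (6).

## IV. Proofs of Main Results

### A. Foundational Propositions and Lemmas

We first record the probability of $\mathcal E$. This is a version of [3, Proposition 1] with explicit constants, and it is proved in the Appendix for completeness. The proof of Theorem 1 does not use it.

**Proposition 1** (The noise event). *If $C_0\ge24$ and $m\ge16(k_{\mathbf u}+k_{\mathbf v})\log n$, then $\mathbb P(\mathcal E)\ge1-2/n$.*

Taking $t=K$ in (1) gives $M\ge k_{\mathbf u}+k_{\mathbf v}$, so this condition on $m$ follows from (3). The only tool needed for Theorem 1 is the following standard observation.

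**Lemma 1** (Comparison of maximizers). *Let $f,g$ be real functions on a set, with $|f-g|\le\varepsilon$. If $z$ maximizes $f$, then $\sup g-g(z)\le2\varepsilon$.*

*Proof.* For every $w$, we have $g(w)\le f(w)+\varepsilon\le f(z)+\varepsilon\le g(z)+2\varepsilon$. ∎

### B. Proof of Theorem 1

The algorithm is unchanged by positive scaling, so we run it on $\mathbf A=\widehat{\boldsymbol\Sigma}/\rho=\mathbf u\mathbf v^\top+\mathbf E$, where $\mathbf E=\mathbf W/\rho$. For $0\le t\le K$, define
$$
\alpha_t=|\langle\hat{\mathbf u}_t,\mathbf u\rangle|,\qquad
\beta_t=|\langle\hat{\mathbf v}_t,\mathbf v\rangle|,\qquad
U_t=\max_{|I|=|S_t|}\|\mathbf u_I\|,\qquad
V_t=\max_{|J|=|T_t|}\|\mathbf v_J\| .
$$
The sequences $U_t,V_t$ are positive and nondecreasing, with $U_K=V_K=1$. By Cauchy–Schwarz, $\alpha_t\le U_t$ and $\beta_t\le V_t$.

Put $\delta=(1-\gamma)/24$. For $1\le t\le K$, definition (1) gives
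$$
|S_t|+|T_t|+1\le4\big(|S_{t-1}|+|T_{t-1}|\big)\le4M\,U_{t-1}^2V_{t-1}^2 .
$$
(For $t=1$, note that stages $0$ and $1$ have the same support sizes.) Hence (2) and (3) yield
$$
\|\mathbf E_{I,J}\|\le\varepsilon_t:=\delta\,U_{t-1}V_{t-1}
\qquad\text{for all } |I|\le|S_t|,\ |J|\le|T_t|. \tag{7}
$$
We prove by induction that
$$
q_t:=\frac{\alpha_t\beta_t}{U_tV_t}\ \ge\ 1-12\delta . \tag{8}
$$

**1. Base Case ($t=0$):** The pair $(i_0,j_0)$ maximizes $|A_{ij}|$, which is within $\varepsilon_1$ of $|u_iv_j|$ by (7). Lemma 1 gives $U_0V_0-\alpha_0\beta_0\le2\varepsilon_1$, that is, $q_0\ge1-2\delta$.

**2. Inductive Step ($t-1\to t$):** Write $a=\|\mathbf u_{S_t}\|\le U_t$ and $b=\|\mathbf v_{T_t}\|\le V_t$.

Among sets $I$ of its size, $S_t$ maximizes $\|(\mathbf A\hat{\mathbf v}_{t-1})_I\|$. This differs from $\beta_{t-1}\|\mathbf u_I\|$ by at most $\|\mathbf E_{I,T_{t-1}}\|\le\varepsilon_t$. Lemma 1, and the same argument for $T_t$, give
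$$
\beta_{t-1}(U_t-a)\le2\varepsilon_t,\qquad \alpha_{t-1}(V_t-b)\le2\varepsilon_t. \tag{9}
$$
Among unit vectors $\mathbf x,\mathbf y$ supported on $S_t,T_t$, the pair $(\hat{\mathbf u}_t,\hat{\mathbf v}_t)$ maximizes $|\mathbf x^\top\mathbf A\mathbf y|$. This is within $\varepsilon_t$ of $|\langle\mathbf x,\mathbf u\rangle\langle\mathbf y,\mathbf v\rangle|$, whose maximum is $ab$. Lemma 1 gives
$$
ab-\alpha_t\beta_t\le2\varepsilon_t. \tag{10}
$$
These three losses add up to the total loss:
$$
U_tV_t-\alpha_t\beta_t=(U_t-a)V_t+a(V_t-b)+(ab-\alpha_t\beta_t).
$$
Multiply by $\alpha_{t-1}\beta_{t-1}$ and apply (9) and (10):
$$
\alpha_{t-1}\beta_{t-1}\,(U_tV_t-\alpha_t\beta_t)
\le2\varepsilon_t\big(\alpha_{t-1}V_t+a\beta_{t-1}+\alpha_{t-1}\beta_{t-1}\big)
\le6\varepsilon_t\,U_tV_t .
$$
Dividing by $U_{t-1}V_{t-1}U_tV_t$, we obtain
$$
\boxed{\,q_{t-1}(1-q_t)\le6\delta.\,} \tag{11}
$$
The inductive hypothesis gives $q_{t-1}\ge1-12\delta\ge1/2$. Thus $1-q_t\le12\delta$, which proves (8).

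**3. Final Estimation Error:** Since $q_K=\alpha_K\beta_K$, the left side of (4) equals
$$
2-\alpha_K^2-\beta_K^2\le2(1-q_K)\le24\delta=1-\gamma. \qquad ∎
$$

### C. Proof of Corollary 1

Keep the notation above, with $\gamma=0$, so that $q_t\ge1/2$ for all $t$. The support sizes at stage $K-1$ are at least $k_{\mathbf u}/2$ and $k_{\mathbf v}/2$, so $U_{K-1}^2,V_{K-1}^2\ge1/2$. Since $\beta_t\ge\alpha_t\beta_t=q_tU_tV_t$, we get
$$
\beta_{K-1}\ge1/4,\qquad\beta_K\ge1/2 .
$$
By (2), every block of $\mathbf E$ with at most $k_{\mathbf u}$ rows and $k_{\mathbf v}$ columns has norm at most
$$
\varepsilon:=\frac{C_0}{\rho}\sqrt{\frac{3(k_{\mathbf u}+k_{\mathbf v})\log n}{2m}} .
$$

We first bound the part of $\mathbf u$ outside $S=S_K$ by the usual exchange argument for hard thresholding, which also appears in [3, Lemma 4]. Let $\mathbf r=\mathbf A\hat{\mathbf v}_{K-1}$, and choose $I\supseteq\operatorname{supp}(\mathbf u)$ with $|I|=|S|=k_{\mathbf u}$. The set $S$ indexes the largest entries of $|\mathbf r|$, and $\mathbf u$ vanishes on $S\setminus I$. Therefore
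$$
\beta_{K-1}\|\mathbf u_{I\setminus S}\|\le\|\mathbf r_{I\setminus S}\|+\varepsilon\le\|\mathbf r_{S\setminus I}\|+\varepsilon\le2\varepsilon,
$$
and so $\|\mathbf u_{S^c}\|\le8\varepsilon$.

On $S$, the leading singular value $\sigma$ of $\mathbf A_{S,T_K}$ satisfies
$$
\sigma\hat{\mathbf u}_S=\langle\mathbf v,\hat{\mathbf v}\rangle\mathbf u_S+(\mathbf E\hat{\mathbf v})_S .
$$
With $c=\sigma/\langle\mathbf v,\hat{\mathbf v}\rangle$, this gives $\|c\hat{\mathbf u}_S-\mathbf u_S\|\le\varepsilon/\beta_K\le2\varepsilon$. The sine is the distance from $\mathbf u$ to the line through $\hat{\mathbf u}$, so
$$
\sin\angle(\hat{\mathbf u},\mathbf u)\le\|c\hat{\mathbf u}-\mathbf u\|\le10\varepsilon .
$$
Since $10\sqrt{3/2}<13$, this is the stated bound for $\hat{\mathbf u}$. Exchanging the views gives the bound for $\hat{\mathbf v}$. ∎

## V. Discussion

### A. Relationship to the Original Analysis

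- **Components retained:** Our base case and (9) are the initialization and reselection bounds of [3, Propositions 2 and 4], obtained here as instances of Lemma 1. Bounding an overlap by its largest possible value is a device used in the base case of [3]. We use it at every stage.

- **Components removed:** The proof does not need Wedin's theorem, Weyl's inequality, or the alignment bound [3, Proposition 3] with its gap condition. It also dispenses with the index-shift lemma [3, Lemma 1], the separate first round, and the final decomposition of angles. The four sample-size requirements derived in [3] are replaced by the single estimate (7).

Inequality (10) is cruder than Wedin's theorem, since it bounds a squared sine by the first power of the relative noise. This costs nothing here. The reselection bounds (9) already lose a term of that order, and (5) already makes the relative noise a small multiple of $1-\gamma$.

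### B. Why the Coupled Product Suffices

In [3], the first round serves to convert a bound on $|u_{i_0}v_{j_0}|$ into a bound for each view. After normalization, this conversion is automatic. Both factors of $q_t=(\alpha_t/U_t)(\beta_t/V_t)$ lie in $[0,1]$, so each is at least $q_t$. In fact, when the largest entry of $|\widehat{\boldsymbol\Sigma}|$ is unique, it is also the unique largest entry of its row and column. The first round then returns $S_1=S_0$ and $T_1=T_0$.

### C. On the Growth of the Supports

The proofs use three properties of the support sizes:

- they run from $(1,1)$ to $(k_{\mathbf u},k_{\mathbf v})$;
- each pair of sizes occurs in (1);
- each size is nondecreasing and at most doubles in one round.

Theorem 1 and Corollary 1 therefore hold, with the same constants, for the sizes $|S_t|=\min(2^t,k_{\mathbf u})$ and $|T_t|=\min(2^t,k_{\mathbf v})$. For $K\ge2$, this variant takes $\lceil\log_2K\rceil$ rounds instead of $K$.

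## VI. Conclusion

Each step of Bi-SEP maximizes a noisy objective and loses at most twice the noise level in the corresponding noiseless one. Adding the three losses in a round gives the recursion (11), which implies the recovery theorem of [3] for all energy profiles and sparsity budgets. The same invariant shows that the direct output attains the statistical rate and that logarithmically many rounds suffice.

## Appendix: Proof of Proposition 1

We use the following Gaussian bound [10, Corollary 5.35]. Let $\mathbf G$ be an $m\times d$ matrix with independent standard normal entries, where $m\ge d$, and let $\tau\ge0$. With probability at least $1-2e^{-\tau^2/2}$, all singular values of $\mathbf G$ lie within $\sqrt d+\tau$ of $\sqrt m$.

Fix nonempty $I,J$ as in (2), and put $d=|I|+|J|$. The covariance $\boldsymbol\Gamma$ of $((\mathbf x_i)_I,(\mathbf y_i)_J)$ has norm at most $1+\rho\le2$. Write the $m\times d$ matrix of these observations as $\mathbf G\boldsymbol\Gamma^{1/2}$. Then $\mathbf W_{I,J}$ is a block of
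$$
\boldsymbol\Gamma^{1/2}\big(\mathbf G^\top\mathbf G/m-\mathbf I_d\big)\boldsymbol\Gamma^{1/2}.
$$
Take $\tau=\sqrt{6d\log n}$ and $\eta=4\sqrt{d\log n/m}$. The hypothesis gives $m\ge d$ and $\eta\le1$, while $n\ge2$ gives $\sqrt d+\tau\le\eta\sqrt m$. Hence, outside an event of probability at most $2n^{-3d}$,
$$
\|\mathbf W_{I,J}\|\le2(2\eta+\eta^2)\le6\eta=24\sqrt{\frac{d\log n}{m}} .
$$
There are at most $\binom{2n}{d}\le n^{2d}$ pairs $(I,J)$ with a given $d$. The total failure probability is therefore at most $2\sum_{d\ge2}n^{-d}\le2/n$. ∎
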